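# A Short Proof of the Sure Screening Property of Kernel Marginal Regression for Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the sure screening theorem of Chen, Li, Linton and Lu for Kernel Sure Independence Screening (KSIS), which ranks covariates by the sample variance of their marginal kernel fits. The data are stationary and geometrically $\alpha$-mixing, and the response has an exponential moment. The marginal regressions are smooth, and the marginal densities are smooth and positive on compact intervals, with bounds common to all covariates. The kernel is a compactly supported Lipschitz density, and the bandwidth is of order $n^{-\theta_1}$, $1/6<\theta_1<1$. We linearise the sample variance and factorise the resulting double sum by Fourier inversion. A crude deviation bound, derived here from the classical covariance inequality, then suffices and even improves the failure probability. The kernel must have mean zero or, if $\theta_1>2/7$, merely put mass on both sides of the origin. This requirement is absent from the 2016 statement of the theorem, and we show that it cannot be dropped.

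*Keywords*: $\alpha$-mixing, Fourier inversion, kernel smoother, sure independence screening, ultra-high dimensional time series.

# 1 Introduction

Forecasting a time series from a very large set of candidate predictors usually begins by discarding most of them. Let $Y_t$, $t=1,\ldots,n$, be a stationary response, and let $X_{tj}$, $j=1,\ldots,p_n+d_n$, comprise $p_n$ exogenous regressors and $d_n$ lags of $Y_t$. A natural measure of the importance of the $j$-th covariate is

$$
\mathsf v(j)=\mathsf{var}\big(m_j(X_{tj})\big),\qquad m_j(x)=\mathsf E(Y_t\mid X_{tj}=x).\tag{1.1}
$$

To screen by this measure, we need an estimate $\hat{\mathsf v}(j)$ that is accurate for exponentially many $j$ at once.

Marginal screening was introduced for linear models by Fan and Lv (2008). Nonparametric versions for independent data include Fan, Feng and Song (2011) and Liu, Li and Wu (2014), and Yousuf (2018) treats linear time series regression. Chen, Li, Linton and Lu (2018), henceforth CLLL, estimate (1.1) by kernel smoothing for mixing data. Their Theorem 1, on which their KSIS method rests, states that with bandwidth $h$ the error is at most a small multiple of $\epsilon_n\asymp(nh)^{-2/5}$, outside an event of probability roughly $\exp\{-c(nh)^{1/5}\}$ per covariate. This is the theorem we prove. Their results on the subsequent penalised step and on factor models are not treated here. Statements and numbering refer to their manuscript of 3 February 2016.

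The standard route to such a result is to bound the uniform error of the kernel smoother by $\epsilon_n$. Since $nh\epsilon_n^2\asymp(nh)^{1/5}$, this leaves no room even for a logarithmic loss. It calls for a Bernstein inequality for mixing sequences (Bosq, 1998; Merlevède, Peligrad and Rio, 2009), a carefully tuned truncation, and a sharp bound on the long-run variance of kernel sums. The last is usually obtained from an assumption on joint densities. Moreover, the bias near the boundary of the support is generally of order $h$, which can exceed $\epsilon_n$.

In this paper we avoid these steps by using the fact that $\hat{\mathsf v}(j)$ is an average. The error of the smoother enters it only after being averaged or squared, so a much rougher uniform bound is enough. The resulting proof uses no coupling, no variance calculation for partial sums and no imported exponential inequality. Its only input from mixing theory is one covariance inequality at one lag. The proof of CLLL is in a supplemental document that we have not been able to consult, so our comparison is with the standard route just described.

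The individual devices are known. Linearising an average of kernel estimates is classical (Powell, Stock and Stoker, 1989), and Doksum and Samarov (1995) developed the asymptotic theory for the functional (1.1). Splitting a sum into residue classes goes back to Hoeffding (1963). Conditioning on the distant past, with the error controlled in $\mathcal L_1$, is as in Jiang (2009). Shen, Han and Witten (2020) use Fourier expansions to obtain exponential bounds for mixing V-statistics. Our contribution is to combine these ideas so that no sharp estimate is needed.

Section 2 recalls the KSIS method and Section 3 states the results. Section 4 discusses the kernel condition and growing numbers of lags, and Section 5 concludes. All proofs are in Appendices A and B.

# 2 The KSIS method

Write $\mathbf Z_t$ for the vector of exogenous regressors and $\mathbf X_t=(\mathbf Z_t^\intercal,Y_{t-1},\ldots,Y_{t-d_n})^\intercal$. For a kernel $K$ and a bandwidth $h$, put $K_h(u)=h^{-1}K(u/h)$ and

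$$
\hat m_j(x)=\frac{\sum_{t=1}^nY_tK_h(X_{tj}-x)}{\sum_{t=1}^nK_h(X_{tj}-x)},\qquad
\hat{\mathsf v}(j)=\frac1n\sum_{t=1}^n\hat m_j^2(X_{tj})-\Big[\frac1n\sum_{t=1}^n\hat m_j(X_{tj})\Big]^2.\tag{2.1}
$$

Given a threshold $\rho_n$, the screened set and its target are

$$
\hat{\mathcal S}=\{j:\hat{\mathsf v}(j)\ge\rho_n\},\qquad \mathcal S=\{j:\mathsf v(j)\ne0\}.
$$

In the positive results below, a vanishing denominator in (2.1) is part of the exceptional event, so no convention for $0/0$ is needed.

# 3 The main theoretical results

We work under the following conditions, whose constants do not depend on $j$ or $n$.

**A1.** *The process $\{(Y_t,\mathbf X_t)\}$ is strictly stationary, with strong mixing coefficients $\alpha(k)\le c_\alpha\theta_0^k$ for some $0<\theta_0<1$.*

**A2.** *Each $X_{tj}$ has a density $f_j$ supported on a compact interval $\mathcal C_j$, on which $c_f^{-1}\le f_j\le c_f$ and $|f_j'|\le c_f$.*

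**A3.** *$K$ is a Lipschitz probability density vanishing outside $[-A,A]$, and $h\asymp n^{-\theta_1}$ with $1/6<\theta_1<1$.*

**A4.** *Each $m_j$ is twice continuously differentiable on $\mathcal C_j$, with $|m_j|+|m_j'|+|m_j''|\le c_m$.*

**A5.** *$\mathsf E\exp\{s|Y_t|\}\le c_Y$ for some $s>0$.*

Let $\mu_K=\int uK(u)\,du$. Call $K$ *two-sided* if it has positive mass on both half-lines, which is automatic when $\mu_K=0$.

**K.** *Either $\mu_K=0$, or $K$ is two-sided and $\theta_1>2/7$.*

**Remark 1.** Conditions A1–A5 are those of CLLL. We read their supports as intervals and their density bounds as uniform in $j$, since the conclusion is uniform in $j$. We do not need their assumptions on $f_j''$ or on the conditional density of $Y_t$. Condition K holds for every symmetric kernel. It is not listed in their manuscript, but Proposition 1 below shows that part (i) of the theorem is false or undefined without it.

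Define

$$
\epsilon_n=n^{-2(1-\theta_1)/5},\qquad \kappa_*=\min\Big\{\frac{1+4\theta_1}{10},\ \frac{3(1-\theta_1)}{10}\Big\}.
$$

**Theorem 1.** *Suppose that A1–A5 and K hold, and fix $0<\kappa<\kappa_*$. There is $\delta_2>0$ such that the following hold for every $\delta_1>0$.*

*(i) We have*

$$
\mathsf P\Big(\max_{1\le j\le p_n+d_n}|\hat{\mathsf v}(j)-\mathsf v(j)|>\delta_1\epsilon_n\Big)=O\big((p_n+d_n)\exp\{-\delta_2n^\kappa\}\big).\tag{3.1}
$$

*(ii) If $\rho_n=\delta_1\epsilon_n$ and $\min_{j\in\mathcal S}\mathsf v(j)\ge2\delta_1\epsilon_n$, then*

$$
\mathsf P(\mathcal S\subset\hat{\mathcal S})\ge1-O\big(|\mathcal S|\exp\{-\delta_2n^\kappa\}\big).\tag{3.2}
$$

**Remark 2.** Because $1/6<\theta_1<1$, we have $(1-\theta_1)/5<\kappa_*$. The choice $\kappa=(1-\theta_1)/5$ gives both parts of Theorem 1 of CLLL, whose bounds carry an additional factor $n^{(17+18\theta_1)/10}$. Larger values of $\kappa$ give more. For a mean-zero kernel and $\theta_1=1/5$, the dimension may be $O(\exp\{n^{\delta_0}\})$ for any $\delta_0<9/50$, compared with their $\delta_0<4/25$.

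Theorem 1 follows from an expansion for a single covariate.

**Theorem 2.** *Suppose that A1–A5 hold and $K$ is two-sided. Fix $0<\kappa<(1-\theta_1)/2$ and put $\eta=n^{\kappa-1/2}\log n$. There are constants $C,c>0$ such that, for all large $n$ and each $j$, with probability at least $1-C\exp\{-cn^\kappa\}$,*

$$
\Big|\hat{\mathsf v}(j)-\mathsf v(j)-2\mu_Kh\,\mathsf{cov}\big(m_j(X_{tj}),m_j'(X_{tj})\big)\Big|\le C\Big(\eta+\frac{\eta^2}{h}+h^2\Big).\tag{3.3}
$$

**Remark 3.** The term $\eta$ is a crude bound for an ordinary sample mean. The term $\eta^2/h$ is the square of a crude uniform bound for the smoother. For $\kappa<\kappa_*$, all three terms on the right of (3.3) are smaller than $\epsilon_n$ by a power of $n$. This margin is what keeps the proof short.

# 4 Some extensions

Neither result in this section is used in proving Theorems 1 and 2.

## 4.1 *Necessity of the kernel condition*

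**Proposition 1.** *Suppose that A3 holds and K fails.*

*(i) If $K$ is not two-sided, then for every sample $\hat{\mathsf v}(j)$ contains a term $0/0$.*

*(ii) If $K$ is two-sided, there is a model with one covariate, satisfying A1–A5 and the further smoothness assumptions of CLLL, in which the probability in (3.1) tends to one for all sufficiently small $\delta_1$.*

## 4.2 *A growing number of lags*

The vector $\mathbf X_k$ contains $Y_0$ whenever $1\le k\le d_n$. Hence A1 cannot hold with fixed constants if $d_n\to\infty$. The next result covers this case too.

**Proposition 2.** *Theorems 1 and 2 remain true, for any $d_n$, if A1 is imposed only on $\{(Y_t,\mathbf Z_t)\}$ and their other conditions are retained.*

# 5 Conclusion

Under A1–A5 and the necessary kernel condition K, the sure screening property of KSIS follows from one elementary deviation bound, a Taylor expansion and Fourier inversion. Treating the screening statistic as an average removes the need for sharp uniform control of the smoother. It also absorbs the boundary bias and gives a better exponent in the failure probability.

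# Appendix A: Technical lemmas

Throughout this appendix, the assumptions of Theorem 2 hold and $n$ is large. We fix $j$, drop it from the notation, and write $(X,Y)$ for a generic observation. The constants $C,c>0$, and those implicit in $O(\cdot)$, may change from line to line. They never depend on $n$, on $j$, or on the variables $x,u$ below. Put $\ell=\lceil n^\kappa\rceil$, and note that $\eta/\sqrt h\to0$. For a function $\xi$ of $(X,Y)$, let

$$
S(\xi)=\frac1n\sum_{t=1}^n\xi(X_t,Y_t)-\mathsf E\,\xi(X,Y).
$$

An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-Ce^{-c\ell}$. Powers of $n$ can be absorbed in this bound by decreasing $c$. Fubini's theorem and Markov's inequality therefore give the following principle.

**(F)** *Let $\nu$ be a non-random measure of mass at most $C$. If jointly measurable events $G_z$ each hold w.o.p., with the same constants, then w.o.p. $\nu\{z:G_z\text{ fails}\}\le n^{-4}$.*

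We use one fact about mixing (Hall and Heyde, 1980, Corollary A.1). If $|B|\le1$, $\mathsf EW^2<\infty$, and the $\sigma$-fields generated by $B$ and $W$ have strong mixing coefficient at most $\alpha$, then

$$
|\mathsf{cov}(B,W)|\le6(\alpha\,\mathsf EW^2)^{1/2}.\tag{A.1}
$$

**Lemma 1.** *Let $U\in\{1,Y\}$ and $q\in\{h,1\}$. Let $w$ be a non-random measurable complex function with $|w|\le C$ and $\mathsf P(w(X)\neq0)\le Cq$. Then w.o.p.*

$$
|S(Uw(X))|\le C\eta\sqrt q.
$$

**Proof.** By linearity we may take $w$ real with $|w|\le s/4$, and it suffices to bound the upper tail. Then $\xi=Uw(X)$ satisfies $\mathsf Ee^{2|\xi|}\le C$. Let $\mathcal F_t$ be generated by the observations up to time $t$, and set

$$
\lambda=\frac{n^\kappa}{\sqrt{nq}\,\log n}\le\frac1{\log n},\qquad g_t=\mathsf E\big(e^{\lambda\xi_t}\mid\mathcal F_{t-\ell}\big).
$$

Split $\{1,\ldots,n\}$ into its $\ell$ residue classes modulo $\ell$. Over each class, the product of $e^{\lambda\xi_t}/g_t$ has mean one, by successive conditioning. The geometric mean of these $\ell$ products is at most their arithmetic mean, so its expectation is at most one. By Markov's inequality, with probability at least $1-e^{-\ell}$,

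$$
\lambda\sum_{t=1}^n\xi_t\le\sum_{t=1}^n\log g_t+\ell^2.\tag{A.2}
$$

Since $e^z\le1+z+z^2e^{|z|}$,

$$
\log g_t\le g_t-1\le\lambda\,\mathsf E\xi+\lambda^2V+|g_t-\mathsf Eg_t|,\qquad V=\mathsf E\big(\xi^2e^{\lambda|\xi|}\big).
$$

The integrand of $V$ is at most $4e^2\log^2n$ when $0<|\xi|\le2\log n$, and at most $Cn^{-1}e^{2|\xi|}$ when $|\xi|>2\log n$. Hence $V\le Cq\log^2n$. Also, by (A.1),

$$
\mathsf E|g_t-\mathsf Eg_t|=\mathsf{cov}\big(\mathsf{sgn}(g_t-\mathsf Eg_t),\,e^{\lambda\xi_t}\big)\le C\alpha(\ell)^{1/2}\le Ce^{-c\ell},\tag{A.3}
$$

so $\sum_t|g_t-\mathsf Eg_t|\le1$ w.o.p. Substituting in (A.2), we obtain w.o.p.

$$
S(\xi)\le C\lambda q\log^2n+\frac{\ell^2+1}{n\lambda}\le C\eta\sqrt q.\qquad\square
$$

The next lemma bounds the centred kernel sums

$$
D_U(x)=S\big(UK_h(X-x)\big),\qquad U\in\{1,Y\},
$$

first uniformly and then on average over the sample.

**Lemma 2.** *Let $\phi$ be a non-random measurable function with $|\phi|\le C$. Then w.o.p.*

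$$
\text{(i)}\ \ \sup_{x\in\mathcal C}|D_U(x)|\le\frac{C\eta}{\sqrt h},\qquad\qquad
\text{(ii)}\ \ \Big|\frac1n\sum_{t=1}^n\phi(X_t)D_U(X_t)\Big|\le C\Big(\eta+\frac{\eta^2}h\Big).
$$

**Proof.** By A5, the event $\{\max_{t\le n}|Y_t|\le n\}$ holds w.o.p., and we intersect with it throughout.

(i) For each fixed $x$, Lemma 1 with $w=K((\cdot-x)/h)$ and $q=h$ gives the bound w.o.p. By A2, the length of $\mathcal C$ lies between $c_f^{-1}$ and $c_f$. By (F), w.o.p. the bound holds outside a subset of $\mathcal C$ of Lebesgue measure at most $n^{-4}$. Every point of $\mathcal C$ is then within $2n^{-4}$ of a point where it holds. As $D_U$ has Lipschitz constant at most $Cn/h^2\le Cn^3$, the bound extends to all of $\mathcal C$ at an additional cost $C/n\le C\eta/\sqrt h$.

(ii) Write the average as $\int\phi D_Uf\,dx+T$. The integral equals $S(U\psi(X))$, where

$$
\psi(y)=\int\phi(x)K_h(y-x)f(x)\,dx,\qquad|\psi|\le C.
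$$

By Lemma 1, it is $O(\eta)$ w.o.p.

For $T$, let $\check K(u)=(2\pi)^{-1}\int K(y)e^{-iuy}dy$. Both $K$ and $K'$ are square integrable, so $\int(1+u^2)|\check K(u)|^2du<\infty$ by Plancherel's theorem. The Cauchy–Schwarz inequality gives $\int|\check K|<\infty$. Hence $K(y)=\int\check K(u)e^{iuy}du$ for all $y$, and

$$
D_U(x)=\frac1h\int\check K(u)\,S\big(Ue^{iuX/h}\big)\,e^{-iux/h}\,du.
$$

By definition, $T$ is the integral of $\phi D_U$ against the empirical law of $X$ minus its true law. Therefore

$$
T=\frac1h\int\check K(u)\,S\big(Ue^{iuX/h}\big)\,S\big(\phi(X)e^{-iuX/h}\big)\,du.\tag{A.4}
$$

For each $u$, Lemma 1 with $q=1$ bounds the product of the two $S$-factors by $C\eta^2$ w.o.p. For all $u$, this product is at most $Cn$ in modulus. Applying (F) with $\nu(du)=|\check K(u)|\,du$, we get w.o.p.

$$
|T|\le Ch^{-1}(\eta^2+n^{-3})\le C\eta^2/h.\qquad\square
$$

The last lemma is deterministic. For $x\in\mathcal C$, put

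$$
f_h(x)=\mathsf EK_h(X-x),\qquad r_h(x)=\mathsf E\big[YK_h(X-x)\big],\qquad m_h=r_h/f_h.
$$

**Lemma 3.** *On $\mathcal C$ we have $c\le f_h\le C$ and $|m_h|\le C$. Moreover,*

$$
\mathsf{var}\big(m_h(X)\big)=\mathsf v+2\mu_Kh\,\mathsf{cov}\big(m(X),m'(X)\big)+O(h^2).
$$

**Proof.** We have $f_h(x)=\int K(u)f(x+hu)\,du\le c_f$. At least one of $[x-Ah,x]$ and $[x,x+Ah]$ lies in $\mathcal C$, and $K$ is two-sided, so $f_h(x)\ge c$. Next,

$$
b(x):=m_h(x)-m(x)=\frac1{f_h(x)}\int K(u)\big[m(x+hu)-m(x)\big]f(x+hu)\,du,
$$

where the integrand is zero if $x+hu\notin\mathcal C$. Thus $|b|\le c_mAh$ on $\mathcal C$, and $m_h$ is bounded.

If $x$ is farther than $Ah$ from both endpoints, then $f(x+hu)$ and $f_h(x)$ are both $f(x)+O(h)$ for $|u|\le A$. Taylor's formula then gives $b(x)=\mu_Kh\,m'(x)+O(h^2)$. The remaining points have probability $O(h)$, so

$$
\mathsf E|b(X)-\mu_Kh\,m'(X)|=O(h^2).
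$$

The claim follows from $\mathsf{var}(m_h(X))=\mathsf v+2\,\mathsf{cov}(m(X),b(X))+\mathsf{var}(b(X))$. $\square$

# Appendix B: Proofs of the main results

**Proof of Theorem 2.** By definition, $\hat m=(r_h+D_Y)/(f_h+D_1)$. By Lemmas 2(i) and 3, w.o.p. the denominator is bounded away from zero on $\mathcal C$, and the numerator is bounded. Taylor's formula for $(r,f)\mapsto(r/f)^k$, $k=1,2$, gives, uniformly on $\mathcal C$,

$$
\hat m^k=m_h^k+\phi_kD_Y-\phi_km_hD_1+O(\eta^2/h),\qquad \phi_k=k\,m_h^{k-1}/f_h.
$$

The functions $m_h^k$, $\phi_k$ and $\phi_km_h$ are bounded and non-random. Average over $X_1,\ldots,X_n$, applying Lemma 1 to the first term and Lemma 2(ii) to the next two. This gives w.o.p.

$$
\frac1n\sum_{t=1}^n\hat m^k(X_t)=\mathsf E\,m_h^k(X)+O(\eta+\eta^2/h),\qquad k=1,2.
$$

Hence $\hat{\mathsf v}=\mathsf{var}(m_h(X))+O(\eta+\eta^2/h)$ w.o.p., and Lemma 3 yields (3.3). $\square$

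**Proof of Theorem 1.** Theorem 2 applies because $\kappa_*<(1-\theta_1)/2$. Each of the following terms is $o(\epsilon_n)$:

- $\eta$, because $\kappa<(1+4\theta_1)/10$;
- $\eta^2/h$, because $\kappa<3(1-\theta_1)/10$;
- $h^2$, because $\theta_1>1/6$;
- $\mu_Kh$, because $\mu_K=0$ or $\theta_1>2/7$.

The covariance in (3.3) is bounded by A4. Thus, for all large $n$ and every $j$,

$$
\mathsf P\big(|\hat{\mathsf v}(j)-\mathsf v(j)|>\delta_1\epsilon_n\big)\le C\exp\{-cn^\kappa\}.
$$

Summing over all $j$ proves (i). In (ii), any $j\in\mathcal S\setminus\hat{\mathcal S}$ has $\mathsf v(j)-\hat{\mathsf v}(j)>\delta_1\epsilon_n$, so summing over $j\in\mathcal S$ proves (3.2). $\square$

This completes the proof of the sure screening theorem. It remains to prove the two propositions of Section 4.

**Proof of Proposition 1.** (i) By continuity, $K$ vanishes on $[0,\infty)$ or on $(-\infty,0]$. All weights in (2.1) then vanish at the smallest or the largest observation, respectively.

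(ii) Here $\mu_K\ne0$ and $\theta_1\le2/7$, so $h\ge c\epsilon_n$. Take independent observations with $X$ uniform on $[0,1]$ and $Y=X^2+\varepsilon$, where $\varepsilon$ is standard normal and independent of $X$. Then $\mathsf{cov}(m(X),m'(X))=1/6$. For $\kappa=1/7$ we have $\eta=o(h)$, and Theorem 2 gives $\hat{\mathsf v}-\mathsf v=\mu_Kh/3+o_P(h)$. $\square$

**Proof of Proposition 2.** Mixing is used only in Lemma 1, and nothing changes for an exogenous covariate. Let $X_t=Y_{t-d}$ and $\mathcal F_t=\sigma(Y_u:u\le t)$. If $U=1$, apply Lemma 1 to the shifted sequence $\{Y_{t-d}\}$. If $d\le\ell$, repeat its proof with $2\ell$ in place of $\ell$, which leaves a gap of at least $\ell$ in (A.3).

It remains to treat $\xi_t=Y_tw_t$, where $d>\ell$ and $w_t=w(Y_{t-d})$ is real with $|w_t|\le s/4$. Inequality (A.2) is unchanged. Since $w_t$ is $\mathcal F_{t-\ell}$-measurable,

$$
\log g_t\le\lambda w_t\,\mathsf E(Y_t\mid\mathcal F_{t-\ell})+\lambda^2w_t^2\,\mathsf E\big(Y_t^2e^{s|Y_t|/4}\mid\mathcal F_{t-\ell}\big).
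$$

By A5 and the argument of (A.3), w.o.p. both conditional expectations are within $1/n$ of their means for all $t\le n$. Therefore w.o.p.

$$
\frac1n\sum_{t}\xi_t\le\frac{\mathsf EY}n\sum_tw_t+\frac{C\lambda}n\sum_tw_t^2+\frac{\ell^2+C}{n\lambda}.
$$

The case $U=1$ gives, w.o.p., $n^{-1}\sum_tw_t=\mathsf Ew_1+O(\eta\sqrt q)$ and $n^{-1}\sum_tw_t^2\le Cq$. Finally, $|\mathsf E\xi_1-\mathsf EY\,\mathsf Ew_1|\le Ce^{-c\ell}$ by (A.1). Hence $S(\xi)\le C\eta\sqrt q$ w.o.p., and replacing $w$ by $-w$ gives the lower tail. $\square$
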